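# BOLD: Minimax Regret of Online Ordinal Regression with Directional Feedback, for Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Under directional feedback, an online ordinal regression algorithm is told only whether its prediction was below the true label. We show that this bit is enough to compete with $N$ hypotheses on arbitrary data, under every bounded V-shaped loss, with regret that does not depend on the number of labels $K$. Our algorithm has regret $O(T^{3/4}\ln^{1/4}N)$, measured on the labels it actually predicts. The exponent of $T$ improves to $(3-\beta)/(4-\beta)$ for $\beta$-Hölder losses and to $2/3$ for the zero-one loss. We also determine the rate for accuracy within $r$ levels, for every $r$. If the feedback also confirms correct predictions, the minimax zero-one regret is

$$\Theta\Big(\min\Big\{(K/\ln K)^{1/4}\sqrt{T\ln N},\ T^{2/3}\ln^{1/3}N\Big\}\Big),$$

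whereas bandit feedback costs a factor of about $\sqrt K$. We prove lower bounds matching all these rates up to universal constants when $T^2\le N\le e^T$.

## 1 Introduction

Ordinal regression predicts labels on an ordered scale, such as a rating, a clinical score or an age. The finer the scale, the harder it is for an annotator to name the exact level. Saying whether a proposed level is too low often remains easy.

Manwani, Elamparithy and Taneja (2025) call this weak supervision **directional feedback** and propose the algorithm DFORD for it. Their experiments suggest that it can compete with learning from full labels. Their regret bound grows as $K^2\ln K$ and concerns a surrogate loss of the internal parameters. That surrogate vanishes at the zero parameter vector and does not charge for exploration, so the bound does not control the error of the predicted labels.

This leaves open how much a direction is worth, particularly on a fine scale. The other common one-bit signal, bandit feedback, only says whether the prediction was correct. It forces regret $T/2$ once $K,N\ge 2T$, because the learner cannot even find a constant label. A direction allows binary search, but each example is queried only once, and consecutive labels may be unrelated. Moreover, the learner does not observe its own loss.

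We show that directional feedback nevertheless removes the dependence on $K$. Our contributions are the following.

- We propose **BOLD** (Bracketing-based Ordinal Learning from Directions). It has sublinear regret independent of $K$ for every bounded V-shaped loss. Its rate is the best $K$-independent rate over each Hölder class of such losses (Theorem 1).
- We determine the minimax regret for accuracy within $r$ levels. This includes the zero-one loss (Theorem 2).
- For the feedback "too low, correct or too high", we determine the minimax zero-one regret in terms of $K$, $N$ and the number of mistakes of the best hypothesis (Theorem 3).
- We extend the upper bounds to Littlestone classes and to linear and kernel threshold models. There $K$ enters only through a logarithm (Corollary 1).

The table summarizes the rates, with $n=\ln N$ and $T^2\le N\le e^T$.

| Feedback | Loss | Minimax regret |
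|---|---|---|
| Full label (classical) | zero-one | $\sqrt{Tn}$ |
| Bandit (Auer et al., 2002) | zero-one | at most of order $\sqrt{KTn}$ |
| Ternary direction | zero-one | $\min\{(K/\ln K)^{1/4}\sqrt{Tn},\ T^{2/3}n^{1/3}\}$ |
| Binary direction | zero-one, $K\ge3$ | $T^{2/3}n^{1/3}$ |
| Binary direction | within $r$ levels, $K\ge 3r+3$ | $\min\{(r+1)^{1/3}T^{2/3}n^{1/3},\ T^{3/4}n^{1/4}\}$ |
| Binary direction | worst $\beta$-Hölder loss, worst $K$ | $T^{(3-\beta)/(4-\beta)}n^{1/(4-\beta)}$ |

## 2 Related Work

### 2.1 Ordinal Regression

Threshold models were studied online by Crammer and Singer (2001) and in the batch setting by Chu and Keerthi (2005). DFORD combines these models with importance-weighted exploration, much as the Banditron (Kakade et al., 2008) does for multiclass classification.

### 2.2 Learning from Comparisons

Higher-or-lower feedback appears in posted pricing (Kleinberg and Leighton, 2003), inventory control (Lugosi et al., 2017) and contextual search (Liu et al., 2021). These works use the particular form of the pricing or piecewise linear loss. Emamjomeh-Zadeh and Kempe (2017) use weighted medians to learn a target from directions in a graph. For $K=2$, binary directional feedback is apple tasting (Helmbold et al., 2000; Raman et al., 2024).

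The closest technique is that of Okoroafor et al. (2023). Improving on Meister and Nietert (2021), they estimate the empirical distribution function of an adversarial sequence to accuracy $\varepsilon$ from $\Theta(\varepsilon^{-3}\log K)$ threshold queries. We borrow their idea of cutting the scale at quantiles of exponential weights and importance-weighting one random cut. Their queries are free and serve a fixed estimation task. Ours are predictions that incur loss.

Zuo (2026) studies experts with ordered recommendations and observed loss values. He obtains nearly full-information regret when two actions are played per round and the two monotone parts of the loss are revealed separately. We have one action and one comparison per round.

### 2.3 Bandit Feedback and Partial Monitoring

For bandit classification, Exp4 has regret $O(\sqrt{KTn})$ (Auer et al., 2002). Erez et al. (2024) show that the minimax regret is $\min\{N+\sqrt T,\sqrt{KTn}\}$ up to logarithmic factors.

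For fixed $K$, directional feedback defines a finite partial monitoring game (Cesa-Bianchi et al., 2006; Bartók et al., 2014). The standard analysis of uniform exploration gives regret $O((Kn)^{1/3}T^{2/3})$. All these bounds are vacuous when $K,N\ge T$.

Our lower bounds use three known ideas.

- Regret is traded against information, as in Foster et al. (2021).
- Hypotheses deviate only rarely from a default label, as in Erez et al. (2024).
- Each of many candidates has its own costly test, as in the $T^{3/4}$ bound for bilateral trade of Cesa-Bianchi et al. (2023).

## 3 Preliminaries

**Online Learning Setting.** Let $K,N\ge2$, and write $n=\ln N$ and $\kappa=K/\ln K$. An adversary fixes examples $(x_t,y_t)$, $t\in[T]$, with $y_t\in[K]$. In round $t$, the learner sees the advice $f_t(i)=h_i(x_t)\in[K]$ of hypotheses $h_1,\dots,h_N$, which we also call experts. It then predicts $a_t\in[K]$. Its regret is

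$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell(a_t,y_t)-L^*,\qquad L^*=\min_{i\in[N]}\sum_{t=1}^T\ell(f_t(i),y_t).$$

**Directional Feedback.** *Binary* feedback reveals $\mathbb I[a_t<y_t]$. This is the protocol of DFORD. *Ternary* feedback reveals which of $a_t<y_t$, $a_t=y_t$ and $a_t>y_t$ holds. We write $\mathcal R_2(\ell)$ and $\mathcal R_3(\ell)$ for the respective minimax regrets over all sequences of advice and labels.

**Loss Functions for Ordinal Regression.** A loss $\ell:[K]^2\to[0,1]$ is *V-shaped* if $\ell(a,\cdot)$ is nonincreasing up to $a$ and nondecreasing from $a$ on. It is *$\beta$-Hölder*, for $\beta\in[0,1]$, if

$$|\ell(a,y)-\ell(a,y')|\le(|y-y'|/K)^\beta\qquad\text{for all } a \text{ and } y\neq y'.$$

Every loss is $0$-Hölder. The *tolerance loss* is $\ell_r(a,y)=\mathbb I[|a-y|>r]$. It corresponds to the cumulative score used in age estimation (Geng et al., 2007), and $\ell_0$ is the zero-one loss. We call $g=1-\ell$ the *gain*.

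The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 4 Directional Feedback and Bracketing of Labels

### 4.1 Efficient Exploration Through Brackets

Estimating the gain of every label without bias can require exploring all $K-1$ thresholds. We instead group labels into *brackets* and explore only their endpoints. Each expert is credited with the best gain consistent with this coarser information.

The best expert is then never underestimated. We choose the brackets anew in each round so that the excess credit, averaged under the current weights, is small.

### 4.2 Optimistic Estimators of Gains

A *rule* maps a distribution $p$ on $[K]$ to a sampling distribution $q$ and to estimators $\hat g(k)$. The estimators are computed from $a\sim q$ and the feedback. All versions of BOLD have the following form.

> **Algorithm 1: BOLD**
>
> **Input:** a rule and a learning rate $\eta$. **Initialize** $w_1(i)=1$ for $i\in[N]$.
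>
> **For** $t=1,\dots,T$:
> 1. Receive the advice and set $p_t(k)=\sum_{i:f_t(i)=k}w_t(i)\big/\sum_iw_t(i)$.
> 2. Apply the rule to $p_t$ to obtain $q_t$.
> 3. Predict $a_t\sim q_t$, observe the feedback and compute $\hat g_t$.
> 4. Set $w_{t+1}(i)=w_t(i)\exp(\eta\,\hat g_t(f_t(i)))$.

For fixed $p$ and true label $y$, define

$$\Phi=\frac1\eta\,\mathbb E_{a\sim q}\ln\sum_kp(k)e^{\eta\hat g(k)}.$$

The next lemma is the usual analysis of exponential weights, in a form that allows biased estimators (compare Lattimore and Szepesvári, 2020).

**Lemma 1.** *Suppose that for all $p$ and $y$ the rule satisfies*

$$\mathbb E\,\hat g(k)\ge g(k,y)\ \text{ for all }k,\qquad \Phi\le\mathbb E_{a\sim q}\,g(a,y)+\delta(p,y).$$

*Then $\mathrm{Reg}\le n/\eta+\mathbb E\sum_t\delta(p_t,y_t)$.*

With binary feedback we use the threshold estimators

$$\hat G(c)=\frac{\mathbb I[a=c,\ y>c]}{q(c)}\qquad(1\le c<K),$$

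together with $\hat G(c)=1$ for $c\le0$ and $\hat G(c)=0$ for $c\ge K$. Our rules give positive probability to every threshold in $[K-1]$ that they use. Hence $\mathbb E\,\hat G(c)=\mathbb I[y>c]$.

## 5 BOLD-General: Arbitrary Ordinal Losses

Fix $\varepsilon\in(0,1]$. Give each threshold $c\in[K-1]$ the weight

$$V(c)=\frac1K+\sum_kp(k)\,|g(k,c+1)-g(k,c)|.$$

Scan the thresholds upward. Declare $c$ a *cut* when the weight accumulated since the previous cut, including $V(c)$, exceeds $\varepsilon$.

Let the cuts be $c_1<\dots<c_J$, and put $c_0=0$ and $c_{J+1}=K$. The brackets are $B_j=\{c_j+1,\dots,c_{j+1}\}$ for $0\le j\le J$. Write $\bar g(k,j)=\max_{y\in B_j}g(k,y)$. The rule is

$$q=(1-\varepsilon)p+\varepsilon\,\mathrm{Unif}\{c_1,\dots,c_J\},\qquad \hat g(k)=\bar g(k,0)+\sum_{j=1}^J\big(\bar g(k,j)-\bar g(k,j-1)\big)\hat G(c_j).$$

If $J=0$, we take $q=p$.

**Theorem 1.** *Let $\beta\in[0,1]$.*

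*(a) For every $K$ and every V-shaped $\beta$-Hölder loss, BOLD-General with binary feedback and suitable $\varepsilon,\eta$ satisfies*

$$\mathrm{Reg}\le16\,T^{\frac{3-\beta}{4-\beta}}\,n^{\frac1{4-\beta}}.$$

*In particular, $\mathcal R_2(\ell)\le16\,T^{3/4}n^{1/4}$ for every V-shaped loss.*

*(b) If $T^2\le N\le e^T$, there are a value of $K$ and a V-shaped $\beta$-Hölder loss, depending only on $|a-y|$, for which*

$$\mathcal R_2(\ell)\gtrsim T^{\frac{3-\beta}{4-\beta}}\,n^{\frac1{4-\beta}}.$$

Thus refining the scale never makes learning impossible, even for nonconvex losses with jumps. Part (b) concerns the hardest loss of the class at the given horizon. Individual losses can be easier.

## 6 BOLD-Tolerance: Accuracy Within $r$ Levels

BOLD-General pays for all of its exploration. Under $\ell_r$, only probability removed from the neighbourhood of the true label is costly. We can therefore remove probability $\varepsilon$ from every neighbourhood at once, and still pay only $O(\varepsilon)$.

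Let $b=2r+1$. Split $[K]$ into consecutive *cells* of $b$ labels, the last possibly shorter. A cell is *heavy* if its $p$-mass is at least $\varepsilon$, and *light* otherwise.

Scan the light cells upward, and close a *bracket* whenever the collected mass reaches $\varepsilon$. Each bracket has mass in $[\varepsilon,2\varepsilon)$. The light cells left at the end form the *remainder*, whose mass is less than $\varepsilon$.

To obtain $q$ from $p$, remove mass $\varepsilon$ proportionally from each heavy cell and from each bracket. Redistribute this mass and define $\hat g$ as follows.

- **Heavy cell.** Spread the removed mass equally over the thresholds $k-r-1$ and $k+r$, for $k$ in the cell. For these $k$, set $\hat g(k)=\hat G(k-r-1)-\hat G(k+r)$.
- **Bracket with smallest label $u$ and largest label $v$.** Put $\varepsilon/2$ on each of $u-r-1$ and $v+r$. For $k$ in the bracket, set $\hat g(k)=\hat G(u-r-1)-\hat G(v+r)$.
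- **Remainder.** Set $\hat g(k)=1$.

Mass assigned to a threshold outside $[K-1]$ is placed on label $K$.

**Theorem 2.** *With binary feedback and suitable $\varepsilon,\eta$, BOLD-Tolerance satisfies $\mathrm{Reg}\le12(2r+1)^{1/3}T^{2/3}n^{1/3}$ for the loss $\ell_r$. If $K\ge3r+3$ and $T^2\le N\le e^T$, then*

$$\mathcal R_2(\ell_r)\asymp\min\big\{(r+1)^{1/3}T^{2/3}n^{1/3},\ T^{3/4}n^{1/4}\big\}.$$

For the zero-one loss, the minimax regret on an arbitrarily fine scale is within a constant factor of that on three labels. A more tolerant loss has larger regret, because it is decided by thresholds far from the prediction.

## 7 BOLD-Ternary: Directions with Confirmation

We now consider the zero-one loss with ternary feedback. The gain of a likely label can be estimated directly from the confirmations. Brackets are needed only for unlikely labels, whose total mass is small when $K$ is moderate.

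Let $\eta\le\eta_0:=272^{-2}$, and set

$$m=4\min\{\eta^{-1/2},\sqrt\kappa\},\qquad\varepsilon=\eta m,\qquad\Lambda=1+\tfrac12\ln m.$$

Then $m\ge4$ and $\varepsilon\le1/68$.

Let $s$ be a median of $p$, so the mass strictly on either side of $s$ is at most $1/2$. A label $k\ne s$ is *heavy* if $p(k)\ge\eta/\Lambda$, and *light* otherwise.

On each side of $s$, scan the light labels outward, and close a bracket whenever the collected mass reaches $\varepsilon$. Each bracket has mass in $[\varepsilon,2\varepsilon)$ and contains at least two labels. Each side also has a remainder of mass less than $\varepsilon$.

Let $q'$ be obtained from $p$ by moving the mass of each bracket, in equal halves, to its smallest label $u$ and its largest label $v$. Set $q=(1-\varepsilon)q'+\varepsilon\,\mathbf e_s$, where $\mathbf e_s$ is the point mass at $s$. The estimators are

$$\hat g(k)=\begin{cases}\mathbb I[a=k,\ y=k]/q(k),&k=s\text{ or }k\text{ heavy},\\ \mathbb I[a=u,\ y\ge u]/q(u)-\mathbb I[a=v,\ y>v]/q(v),&k\text{ in a bracket right of }s,\\ \mathbb I[a=v,\ y\le v]/q(v)-\mathbb I[a=u,\ y<u]/q(u),&k\text{ in a bracket left of }s,\\ \mathbb I[a=s,\ y>s]/q(s),&k\text{ in the right remainder},\\ \mathbb I[a=s,\ y<s]/q(s),&k\text{ in the left remainder}.\end{cases}$$

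**Theorem 3.** *Let $L\in\{0,\dots,T\}$ be a known upper bound on $L^*$, and let*

$$\Psi(L)=\min\big\{(K/\ln K)^{1/4}\sqrt{Ln},\ L^{2/3}n^{1/3}\big\}.$$

*(a) With ternary feedback and suitable $\eta$, BOLD-Ternary has zero-one regret $\mathrm{Reg}\lesssim\Psi(L)+n$.*

*(b) If $T^2\le N\le e^T$, every learner has $\mathrm{Reg}\gtrsim\Psi(L)+n$ on some sequence with $L^*\le L$. In particular, $\mathcal R_3(\ell_0)\asymp\Psi(T)$.*

Adding a direction to bandit feedback therefore reduces its price from about $\sqrt K$ to at most $(K/\ln K)^{1/4}$. The price stops growing when $K/\ln K$ reaches $(T/n)^{2/3}$. Beyond that point, the confirmation no longer improves on the binary rate of Theorem 2.

## 8 Linear and Kernel Ordinal Regression

Let $\phi$ map instances into the unit ball of a Hilbert space. This covers linear models and bounded kernels. A vector $\mathbf w$ and thresholds $\theta_1\le\dots\le\theta_{K-1}<\theta_K=\infty$ define

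$$h(x)=\min\{k:\langle\mathbf w,\phi(x)\rangle\le\theta_k\}.$$

The *margin loss* of this model in round $t$ is $\ell(h(x_t),y_t)$ if $|\langle\mathbf w,\phi(x_t)\rangle-\theta_k|>1$ for all $k$, and is $1$ otherwise.

**Corollary 1.** *The upper bounds of Theorems 1–3 hold in the following two settings.*

*(a) Against any class of multiclass Littlestone dimension $d\ge1$, with $n=d\ln(KT+1)$.*

*(b) Against the smallest total margin loss over $\|\mathbf w\|\le U$ and all ordered thresholds, with $n=4U^2\ln(2T+1)+(2U+3)\ln K$.*

The learner is charged its true loss in both cases. The corollary is a statistical guarantee, since it uses up to $e^n$ experts.

## 9 Conclusion

One comparison per example suffices for agnostic online ordinal regression on an arbitrarily fine scale. We determined the optimal rates over Hölder classes of losses, for each tolerance loss, and for the zero-one loss with confirmation.

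Each round of BOLD takes time polynomial in $N$ and $K$. We do not obtain polynomial time for the infinite classes of Corollary 1. Our lower bounds assume $N\ge T^2$. Some such assumption is needed in Theorem 3, because the bandit bound of Erez et al. (2024) is better for small classes.

## A Missing Proofs

We prove the upper bounds in A.1–A.4, the lower bounds in A.5–A.7, and the corollary in A.8.

### A.1 Proof of Lemma 1

For every expert $i$,

$$\sum_t\ln\sum_kp_t(k)e^{\eta\hat g_t(k)}=\ln\frac{\sum_{i'}w_{T+1}(i')}{N}\ge\eta\sum_t\hat g_t(f_t(i))-n.$$

Divide by $\eta$, take expectations, and apply the two assumptions conditionally on the past. This gives

$$\mathbb E\sum_t\big(g(a_t,y_t)+\delta(p_t,y_t)\big)\ge\sum_tg(f_t(i),y_t)-n/\eta.$$

Taking $i$ to be the best expert proves the lemma. $\square$

We will use $\ln z\le z-1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Whenever $|\eta\hat g(k)|\le1$ for all $k$, these give

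$$\Phi\le\sum_kp(k)\big(\mathbb E\,\hat g(k)+\eta\,\mathbb E\,\hat g(k)^2\big).\tag{1}$$

### A.2 Proof of Theorem 1(a)

The claim is trivial if $n>T$. Otherwise set $\varepsilon=(n/T)^{1/(4-\beta)}$ and $\eta=\varepsilon^{3-\beta}/10$.

Each $g(k,\cdot)$ has total variation at most $2$. So $\sum_cV(c)\le3$ and $J\le3/\varepsilon$. The thresholds $c$ with both $c$ and $c+1$ in $B_j$ have total weight at most $\varepsilon$. Therefore

$$|B_j|-1\le\varepsilon K,\qquad\sum_kp(k)\big(\bar g(k,j)-g(k,y)\big)\le\varepsilon\quad\text{for }y\in B_j.\tag{2}$$

**Mean.** If $y\in B_j$, the sum defining $\hat g$ telescopes in expectation to $\mathbb E\,\hat g(k)=\bar g(k,j)\ge g(k,y)$. By (2) and $q\ge(1-\varepsilon)p$,

$$\sum_kp(k)\,\mathbb E\,\hat g(k)\le\mathbb E_{a\sim q}\,g(a,y)+2\varepsilon.$$

**Second moment.** Fix $k$ and let $d_j=\bar g(k,j)-\bar g(k,j-1)$. The numbers $\bar g(k,j)$ form a subsequence of $g(k,\cdot)$, so $\sum_j|d_j|\le2$. We claim that $J|d_j|\le9\varepsilon^{\beta-1}$.

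- If $\varepsilon K\ge1$, labels in adjacent brackets are at most $2\varepsilon K+1\le3\varepsilon K$ apart. Hence $J|d_j|\le(3/\varepsilon)(3\varepsilon)^\beta\le9\varepsilon^{\beta-1}$.
- If $\varepsilon K<1$, all brackets are singletons. Hence $J|d_j|\le K^{1-\beta}\le\varepsilon^{\beta-1}$.

At most one $\hat G(c_j)$ is nonzero, and $q(c_j)\ge\varepsilon/J$. It follows that

$$|\hat g(k)|\le10\varepsilon^{\beta-2},\qquad\mathbb E\,\hat g(k)^2\le2+2\sum_j\frac{Jd_j^2}{\varepsilon}\le38\varepsilon^{\beta-2}.$$

Thus $|\eta\hat g(k)|\le\varepsilon\le1$, and (1) shows that we may take $\delta=6\varepsilon$. Lemma 1 gives $\mathrm{Reg}\le10n\varepsilon^{\beta-3}+6\varepsilon T=16\varepsilon T$. $\square$

### A.3 Proof of the Upper Bounds in Theorem 2

Set $\varepsilon=(bn/T)^{1/3}$ and $\eta=\varepsilon^2/(4b)$. We may assume $\varepsilon\le1$, since the claim is trivial otherwise.

Fix $y$ and let $W=[y-r,y+r]\cap[K]$, so that $g(k,y)=\mathbb I[k\in W]$. The window $W$ meets at most two cells. Each cell loses mass at most $\varepsilon$ in passing from $p$ to $q$. Hence $p(W)\le q(W)+2\varepsilon$.

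The means of the estimators are as follows.

- For $k$ in a heavy cell, $\mathbb E\,\hat g(k)=\mathbb I[k\in W]$.
- For $k$ in a bracket, $\mathbb E\,\hat g(k)=\mathbb I\big[[u,v]\cap W\ne\emptyset\big]$.
- For $k$ in the remainder, $\mathbb E\,\hat g(k)=1$.

Each mean is at least $g(k,y)$. The ranges $[u,v]$ of different brackets are disjoint and consist of whole cells, so at most two of them meet $W$. Consequently

$$\sum_kp(k)\,\mathbb E\,\hat g(k)\le p(W)+4\varepsilon+\varepsilon\le q(W)+7\varepsilon.$$

Every threshold in $[K-1]$ that the rule uses has probability at least $\varepsilon/(2b)$. Since the $\hat G(c)$ are nonnegative, $|\hat g(k)|\le2b/\varepsilon$ and $\mathbb E\,\hat g(k)^2\le4b/\varepsilon$. By (1), we may take $\delta=8\varepsilon$. Lemma 1 gives

$$\mathrm{Reg}\le4bn/\varepsilon^2+8\varepsilon T=12\varepsilon T.$$

The second term in the minimum follows from Theorem 1(a). $\square$

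### A.4 Proof of Theorem 3(a)

For $k=s$ or $k$ heavy, $\mathbb E\,\hat g(k)=\mathbb I[y=k]$. For $k$ in a bracket, the mean is $\mathbb I[u\le y\le v]$. For $k$ in a remainder, it is the indicator that $y$ and $k$ are on the same side of $s$. So the first condition of Lemma 1 holds. We will show that

$$\Phi\le q(y)+34\varepsilon\,(1-q(y)).\tag{3}$$

**Number of brackets.** The light labels have total mass at most $\min\{1,K\eta/\Lambda\}$. The number $J$ of brackets therefore satisfies

$$\eta J\le\varepsilon\min\Big\{\frac1{\eta m^2},\ \frac K{\Lambda m^2}\Big\}\le\frac\varepsilon2.\tag{4}$$

To see the last step, note that the first term equals $1/16$ if $m=4\eta^{-1/2}$. If instead $m=4\sqrt\kappa$, then $\kappa\ge\sqrt K$ gives $\Lambda\ge\frac18\ln K$, so the second term is at most $1/2$.

**Case 1: $y=s$.** Only $\hat g(s)$ can be nonzero, and only when $a=s$. Put $x=\eta/q(s)$, which is at most $\eta/\varepsilon\le1$. Applying $e^z\le1+z+z^2$ to a centered Bernoulli variable gives

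$$\Phi=\frac1x\ln\big(1-p(s)+p(s)e^x\big)\le p(s)+x\,p(s)(1-p(s)).$$

We have $q(s)\ge p(s)$ and $1-q(s)=(1-\varepsilon)(1-p(s))$. Hence $\Phi\le q(s)+2\eta(1-q(s))$, which implies (3).

**Case 2: $y\ne s$.** We have $\Phi\le\eta^{-1}\sum_kp(k)\,\mathbb E(e^{\eta\hat g(k)}-1)$. We split this sum into three parts.

1. *The median and the heavy labels.* These contribute zero unless $y$ is heavy. In that case $q(y)=(1-\varepsilon)p(y)$, and $x=\eta/q(y)\le2\Lambda$. Using $e^{2\Lambda}=e^2m$, the contribution is
$$p(y)\frac{e^x-1}{x}\le p(y)+\frac{p(y)\,x\,e^x}{2}\le p(y)+\eta e^{2\Lambda}\le q(y)+9\varepsilon.$$

2. *The brackets.* Both endpoints of a bracket $B$ have probability at least $p(B)/4\ge\varepsilon/4$. So on $B$ we have $|\eta\hat g|\le4/m\le1$ and $\mathbb E\,\hat g^2\le8/p(B)$. The bracket contributes at most $p(B)\,\mathbb I[u\le y\le v]+8\eta$. The ranges $[u,v]$ are disjoint, so by (4) the total is at most $2\varepsilon+8\eta J\le6\varepsilon$.

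3. *The remainders.* Only the remainder on the side of $y$ contributes. Since $\eta/q(s)\le1$, it contributes at most $\varepsilon(1+\eta/q(s))\le2\varepsilon$.

Adding the three parts gives $\Phi\le q(y)+17\varepsilon$. The rule does not increase the mass on either side of $s$, so $q(y)\le1/2$. This proves (3).

**Tuning.** The conditional probability of a mistake in round $t$ is $1-q_t(y_t)$. Lemma 1 and (3) therefore give

$$\mathrm{Reg}\le n/\eta+34\varepsilon(\mathrm{Reg}+L).$$

Since $34\varepsilon\le1/2$, we obtain $\mathrm{Reg}\le2n/\eta+68\varepsilon L$.

If $L=0$, take $\eta=\eta_0$. Otherwise take $\eta=\min\{\eta_0,\eta_*\}$, where

$$\eta_*=\frac n{\Psi(L)}=\max\Big\{(n/L)^{2/3},\ \big(n/(L\sqrt\kappa)\big)^{1/2}\Big\}.$$

Whichever term attains the maximum,

$$\varepsilon L\le4L\min\{\sqrt{\eta_*},\ \eta_*\sqrt\kappa\}\le4\Psi(L).$$

Hence $\mathrm{Reg}\le274\,\Psi(L)+2n/\eta_0$. $\square$

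### A.5 A General Lower Bound

Each of our hard instances hides one informative expert among many that advise at random.

Let $\pi$ and $D_0$ be distributions on labels. For each $j$ in the support of $\pi$, let $D_j$ be a distribution whose support lies in that of $D_0$. The subscript $0$ is reserved for the reference distribution. Write $D^a$ for the law of the feedback when the prediction is $a$ and $y\sim D$. Define

$$\Delta_j(a)=\mathbb E_{y\sim D_j}[\ell(a,y)-\ell(j,y)],\qquad I_j(a)=\mathrm{KL}(D_j^a\,\|\,D_0^a).$$

Let $\Delta(a)$ and $I(a)$ be their averages over $j\sim\pi$.

**Proposition 1.** *Let $T\ge e^8$, $N\ge T^2$ and $\rho,\lambda>0$. Assume the following.*

1. *The predictions fall into at most $T^2$ classes, such that predictions in one class have the same loss and the same feedback at every $y$ in the support of $D_0$.*
2. *$\Delta_j(a)\ge0$ and $I_j(a)\le1$ for all $j$ and $a$.*
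3. *$\Delta(a)\ge\rho$ and $I(a)\le\lambda\Delta(a)$ for all $a$.*

*Then the minimax regret is at least $\frac1{64}\min\{\rho T,\ n/\lambda\}-\frac12$.*

**Proof.** Draw all the advice $f_t(i)$ independently from $\pi$. Given the advice, draw the labels independently, with $y_t\sim D_{f_t(i)}$ under $\mathbb P_i$ and $y_t\sim D_0$ under $\mathbb P_0$.

We bound the regret against expert $i$ under $\mathbb P_i$, averaged over $i\in[N]$. By conditioning on the learner's randomness, we may assume that it is deterministic.

Let $o_t$ be the feedback in round $t$, and define

$$Z_t(i)=\prod_{t'\le t}\frac{D^{a_{t'}}_{f_{t'}(i)}(o_{t'})}{D_0^{a_{t'}}(o_{t'})},\qquad\tau_i=\inf\{t:Z_t(i)>N^{1/4}\},\qquad v_t(i)=\frac{Z_{t-1}(i)\,\mathbb I[\tau_i\ge t]}N.$$

The weights $v_t(i)$ are determined before round $t$ and are at most $\omega:=N^{-3/4}$. Put $\bar v_t=\sum_iv_t(i)$.

The law of the observations made before predicting $a_t$ has density $Z_{t-1}(i)$ under $\mathbb P_i$ with respect to $\mathbb P_0$. Hence, for any array $\psi_j(a)$,

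$$\frac1N\sum_i\mathbb E_i\big[\mathbb I[\tau_i\ge t]\,\psi_{f_t(i)}(a_t)\big]=\mathbb E_0\,Y_t(a_t),\qquad Y_t(a):=\sum_iv_t(i)\,\psi_{f_t(i)}(a).\tag{5}$$

**Concentration of the advice.** Suppose $\psi_j(a)\in[0,1]$, and let $\psi(a)$ be its $\pi$-average. If $X\in[0,1]$ has mean $\mu$ and $x\in[0,1]$, convexity gives

$$\mathbb E\,e^{xX}\le e^{2x\mu},\qquad\mathbb E\,e^{-xX}\le e^{-x\mu/2}.$$

Apply this with $x=v_t(i)/\omega$ to the independent advice of round $t$. For each fixed $a$, both

$$\exp\Big(\frac{Y_t(a)-2\bar v_t\psi(a)}{\omega}\Big)\quad\text{and}\quad\exp\Big(\frac{\bar v_t\psi(a)/2-Y_t(a)}{\omega}\Big)$$

then have expectation at most $1$ under $\mathbb P_0$.

For $\psi\in\{\Delta,I\}$, only $T^2$ predictions need to be considered, by assumption 1. By Jensen's inequality, the expected maximum over $a$ of either numerator is at most $\omega\ln T^2$. This bound applies in particular at $a=a_t$. Summed over the rounds, it is at most $2T^{-1/2}\ln T\le1/2$.

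Let $\Sigma=\sum_t\mathbb E_0[\bar v_t\Delta(a_t)]$. Since $\Delta_j(a)\ge0$, we may discard the rounds after $\tau_i$. Equation (5) with $\psi=\Delta$ gives

$$\text{average regret}\ \ge\ \Sigma/2-1/2.\tag{6}$$

The chain rule, equation (5) with $\psi=I$, and assumption 3 give

$$\frac1N\sum_i\mathbb E_i\ln Z_{\tau_i\wedge T}(i)\le2\lambda\Sigma+1/2.\tag{7}$$

**Two cases.** Let $\xi=\frac1N\sum_i\mathbb P_i(\tau_i\le T)$.

Suppose $\xi\le1/2$. Equation (5) with $\psi=1$ gives $\mathbb E_0\bar v_t\ge1/2$, so $\Sigma\ge\rho T/2$.

Suppose $\xi>1/2$, and write $Z=Z_{\tau_i\wedge T}(i)$. On $\{\tau_i\le T\}$ we have $\ln Z>n/4$. Also,

$$\mathbb E_i[\ln Z;\,Z<1]=\mathbb E_0[Z\ln Z;\,Z<1]\ge-1/e.$$

So the left side of (7) is at least $n/8-1/e$. Since $n\ge16$, this gives $\Sigma\ge n/(32\lambda)$.

In both cases, (6) proves the claim. $\square$

**Removing the additive constant.** For each loss used below, no prediction has positive gain on both label $1$ and label $K$. In the first round, let one expert advise $1$ and the others $K$, and draw the label uniformly from these two. In all later rounds, let every expert be correct. This forces regret $1/2$ with $L^*=0$.

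This bound absorbs the term $-1/2$ in Proposition 1, at the cost of a factor $2$. It also settles $T<e^8$, since all our claimed lower bounds are $O(T)$. So we assume $T\ge e^8$ from now on.

We will repeatedly use $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)=\sum_o(P(o)-Q(o))^2/Q(o)$.

### A.6 Proof of the Lower Bounds in Theorems 1 and 2

Let $H\ge1$, $M\ge2$ and $r\ge HM-1$ be integers, and put $r_h=r+hM$. The *staircase loss* has gain

$$g(a,y)=\frac1H\sum_{h=0}^{H-1}\mathbb I[|a-y|\le r_h].$$

It is V-shaped, and it equals $\ell_r$ when $H=1$.

**Proposition 2.** *Let $N\ge T^2$, $HM\le8T$ and $0<\varepsilon\le1/(24HM)$. Suppose that either*

*(i) $H=1$ and $K\ge3r+3$, or*

*(ii) $r=HM-1$ and $K=5HM$.*

*Then the staircase loss satisfies $\mathcal R_2(\ell)\gtrsim\min\{\varepsilon T,\ Mn/\varepsilon^2\}$.*

**Proof.** Put $z=-r-2(H-1)M$. In both cases we can translate the labels so that they include all integers in $[z,r+HM]$. All intervals below are intervals of integers. Define

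$$S=\begin{cases}[-r,M-r]\cup[r+2,r+M]&\text{in case (i)},\\ [-r-(H-1)M,\ r+HM]&\text{in case (ii)}.\end{cases}$$

In both cases $|S|\le4HM$. Set

$$D_0=\tfrac23\,\mathbf e_{r+1}+\tfrac16\,\mathbf e_z+\tfrac16\,\mathrm{Unif}(S).$$

Let $\pi$ be uniform on the *candidates* $1,\dots,M$.

**All candidates are optimal under $D_0$.** Consider the windows $[a-r_h,a+r_h]$. A window that misses $r+1$ has mass at most $1/3$. A window that contains $r+1$ misses $z$, because $r+1-z=2r_{H-1}+1$.

Every window centered at a candidate contains $r+1$. Among windows of the same radius that contain $r+1$, it also has the most points of $S$.

- In case (i), the count is $(M-a+1)_++\min\{a,M\}-1$ for $1\le a\le2r+1$. This equals $M$ for $a\le M$, and $M-1$ otherwise.
- In case (ii), a window centered at a candidate lies entirely in $S$.

So $G_0(a):=\mathbb E_{D_0}g(a,y)$ attains its maximum $g_0\ge2/3$ at every candidate.

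**The alternatives.** For $j\in[M]$, let $C_j=\{j-r_h-1:0\le h<H\}$. These sets lie in different residue classes modulo $M$. Every $c\in C_j$ satisfies

$$z\le c\le M-r-1\le0,\qquad c\in S,\qquad c+1\in S.$$

Obtain $D_j$ from $D_0$ by moving mass $\varepsilon$ from $c$ to $c+1$ for every $c\in C_j$. This is possible because $\varepsilon\le1/(6|S|)$. It raises $\Pr(y>c)$ by $\varepsilon$ for $c\in C_j$ and leaves all other tail probabilities unchanged.

The expected gain of a prediction $a$ is

$$\frac1H\sum_h\big(\Pr(y>a-r_h-1)-\Pr(y>a+r_h)\big).$$

In passing from $D_0$ to $D_j$, it increases by exactly $\varepsilon$ for $a=j$. For any $a$, it increases by at most $\varepsilon\,\mathbb I[a\equiv j \bmod M]$. Therefore

$$\Delta_j(a)\ge g_0-G_0(a)+\varepsilon\,\mathbb I[a\not\equiv j\bmod M]\ge0,\qquad\Delta(a)\ge\varepsilon/2.$$

**Information is costly.** We have $I_j(a)=0$ unless $a\in C_j$. If $a\in C_j$, then $\Pr_{D_0}(y\le a)\in[1/6,1/3]$. The $\chi^2$ bound gives $I_j(a)\le8\varepsilon^2$, and so $I(a)\le8\varepsilon^2/M$.

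Such an $a$ also satisfies $a+r_{H-1}\le HM-1\le r$. All its windows therefore miss $r+1$, and $\Delta(a)\ge1/3$.

**Classes of predictions.** In case (ii) there are at most $K\le40T$ classes. In case (i), the support of $D_0$ has at most $2M+1$ points. As $a$ increases, the loss at each point changes at most twice and the feedback at most once. So there are at most $6M+4$ classes.

Proposition 1 now applies with $\rho=\varepsilon/2$ and $\lambda=24\varepsilon^2/M$. $\square$

**Proof of Theorem 1(b).** Let $A=(T/n)^{1/(4-\beta)}\ge1$. Use case (ii) with

$$H=\lceil A^\beta\rceil,\qquad M=2\lceil A^{1-\beta}\rceil,\qquad\varepsilon=\frac1{24HM}.$$

Then $2A\le HM\le8A$ and $K\le40A$. Proposition 2 gives regret $\gtrsim\min\{T/A,\ A^{3-\beta}n\}=T/A$.

For $s=|y-y'|\ge1$,

$$|\ell(a,y)-\ell(a,y')|\le\frac1H+\frac s{HM}\le\Big(\frac{40}K\Big)^\beta+\frac{5s}K\le45\Big(\frac sK\Big)^\beta.$$

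So $\ell/45$ is $\beta$-Hölder and has the claimed regret. $\square$

**Proof of the lower bound in Theorem 2.** For $r\ge1$, use case (i) with

$$M=\max\big\{2,\ \min\{r+1,\lfloor(T/n)^{1/4}\rfloor\}\big\},\qquad\varepsilon=\tfrac1{72}(Mn/T)^{1/3}.$$

Then $M\le r+1$. Also $M^4\le16T/n$, which gives $\varepsilon\le1/(24M)$. Proposition 2 gives regret $\gtrsim M^{1/3}T^{2/3}n^{1/3}$. This is the claim, since $M\asymp\min\{r+1,(T/n)^{1/4}\}$.

For $r=0$, let $\varepsilon=\frac1{10}(n/T)^{1/3}$ and let $\pi$ be uniform on $\{1,3\}$. On the labels $1,2,3$, set

$$D_0=(\tfrac25,\tfrac15,\tfrac25),\qquad D_1=(\tfrac25,\tfrac15+\varepsilon,\tfrac25-\varepsilon),\qquad D_3=(\tfrac25,\tfrac15-\varepsilon,\tfrac25+\varepsilon).$$

Label $j$ is a mode of $D_j$, and $\Delta(a)\ge\varepsilon/2$ for all $a$. Only the prediction $2$ is informative. It has $I_j(2)\le5\varepsilon^2$ and $\Delta(2)\ge1/5$. Proposition 1 with $\rho=\varepsilon/2$ and $\lambda=25\varepsilon^2$ gives regret $\gtrsim T^{2/3}n^{1/3}$. $\square$

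### A.7 Proof of Theorem 3(b)

We first show that $\mathcal R_3(\ell_0)\gtrsim\Psi(T)$.

**Case 1: $K<37$.** Let $\pi$ and $D_0$ be uniform on $\{1,2\}$. Let $D_j$ give probability $\frac12+\varepsilon$ to $j$, where $\varepsilon=\frac12\sqrt{n/T}$. Then $\Delta_j(a)\ge0$, $\Delta(a)\ge\varepsilon$ and $I_j(a)\le4\varepsilon^2$. Proposition 1 with $\rho=\varepsilon$ and $\lambda=4\varepsilon$ gives regret $\gtrsim\sqrt{Tn}\gtrsim\Psi(T)$.

**Case 2: $K\ge37$.** Set

$$M=\max\Big\{3,\ \big\lfloor\min\{\tfrac12\sqrt\kappa,\ (T/n)^{1/3}\}\big\rfloor\Big\},\qquad B=\lceil M\ln M\rceil,$$

$$\mu=\frac1{3M+1/2},\qquad\alpha=\sqrt{\frac{M^3n}{27T}}\le1.$$

Then $\max\{4,M\}\le B\le M^2$.

We use label $1$, followed by $3M$ consecutive blocks of $B$ labels each. These labels fit in $[K]$. For $M=3$ there are $37$ of them. For $M>3$ there are at most $7M^2\ln M\le7K/8$. All higher labels form one class, so assumption 1 of Proposition 1 holds.

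Let $D_0$ give mass $\mu/2$ to label $1$ and spread mass $\mu$ uniformly over each block. The *candidates* are the $MB$ labels in the middle $M$ blocks. For a candidate $j$, obtain $D_j$ by moving the entire mass of its block onto $j$. Finally, set

$$D_1=D_0,\qquad\pi=(1-\alpha)\,\mathbf e_1+\alpha\,\mathrm{Unif}(\text{candidates}).$$

*Regret.* Label $j$ is the mode of $D_j$, so $\Delta_j(a)\ge0$. The $\pi$-average of the $D_j$ is $D_0$, and hence

$$\Delta(a)=(1+\alpha)\mu/2-D_0(a).$$

It follows that $\Delta(a)\ge\alpha\mu/2$ for all $a$, and $\Delta(a)\ge\mu/4$ for $a\ne1$.

*Information.* We have $I_j(a)=0$ unless $j$ is a candidate and $a$ lies in its block. For such $a$, the outcomes $y<a$ and $y>a$ each have $D_0$-probability at least $M\mu$. Each of these probabilities changes by at most $\mu$ under $D_j$.

- If $a\ne j$, the $\chi^2$ bound gives $I_j(a)\le2\mu/M+\mu/B\le3\mu/M$.
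- If $a=j$, neither probability increases, so $I_j(a)\le\mu\ln B\le2\mu\ln M$.

Both bounds are at most $1$. Averaging over $j$ gives $I(1)=0$ and, for every other $a$,

$$I(a)\le\frac\alpha{MB}\Big(\frac{3\mu B}M+2\mu\ln M\Big)\le\frac{5\alpha\mu}{M^2}.$$

Proposition 1 applies with $\rho=\alpha\mu/2$ and $\lambda=20\alpha/M^2$. It gives

$$\mathcal R_3(\ell_0)\gtrsim\min\Big\{\frac{\alpha T}M,\ \frac{M^2n}\alpha\Big\}\asymp\sqrt{MTn}\gtrsim\Psi(T).$$

**General $L$.** Suppose $L\ge n$. Use the bound just proved with horizon $L$, which is allowed because $L^2\le N\le e^L$. Then append $T-L$ rounds in which all experts are correct. The resulting sequence has $L^*\le L$ and forces regret $\gtrsim\Psi(L)$. Since $\Psi(L)\ge n$, this proves the claim.

Suppose $L<n$, so that $\Psi(L)\le n$. For $d=\min\{T,\lfloor\log_2N\rfloor\}$ rounds, let the experts realize all sequences in $\{1,2\}^d$, and draw the labels independently and uniformly from $\{1,2\}$. Let all experts be correct afterwards. Then $L^*=0$, and the expected regret is at least $d/2\gtrsim n$. $\square$

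### A.8 Proof of Corollary 1

Both parts use standard covering arguments based on mistake bounds (Zhang, 2002; Ben-David et al., 2009). Our upper bounds allow arbitrary advice, so an expert's advice in round $t$ may depend on $x_1,\dots,x_t$.

**(a)** The multiclass standard optimal algorithm is deterministic and makes at most $d$ mistakes on any sequence labelled by a member of the class (Daniely et al., 2015).

Specify an expert by at most $d$ pairs in $[T]\times[K]$, with distinct rounds. The expert follows that algorithm, but replaces its prediction in the listed rounds by the listed labels. It feeds its own advice back to the algorithm as the true label.

There are at most $(KT+1)^d$ experts. On every instance sequence, each hypothesis agrees with the expert that corrects exactly the algorithm's mistakes on that hypothesis.

**(b)** Specify an expert by two objects:

- a list of at most $4U^2$ pairs $(t',\sigma)\in[T]\times\{\pm1\}$;
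- a map $Q$ from the integers in $[-U-1,U+1]$ to $[K]$.

There are at most $(2T+1)^{4U^2}K^{2U+3}$ experts. In round $t$, the expert forms

$$\hat{\mathbf w}=\tfrac12\sum_{(t',\sigma):\,t'\le t}\sigma\,\phi(x_{t'}).$$

It rounds $\langle\hat{\mathbf w},\phi(x_t)\rangle$ to a nearest integer $z_t$ and advises $Q(z_t)$. If $z_t$ is out of range, it advises label $1$.

Fix $\mathbf w$ and the thresholds, and let $Q(z)=\min\{k:z\le\theta_k\}$. Build the list round by round. As long as $|\langle\mathbf w-\hat{\mathbf w},\phi(x_t)\rangle|>1/2$, append $(t,\sigma)$, where $\sigma$ is the sign of this inner product.

Each appended pair decreases $\|\mathbf w-\hat{\mathbf w}\|^2$ by more than $1/4$. So at most $4U^2$ pairs are appended in total.

The resulting expert satisfies $|z_t-\langle\mathbf w,\phi(x_t)\rangle|\le1$ in every round. It therefore advises $h(x_t)$ whenever the margin condition holds, and its total loss is at most the total margin loss of the model. $\square$
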